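\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\title[Determinantal Representations by Linear Algebra]
{Determinantal Representations of Real Zero Polynomials in Two Variables:
Interlacing, Linear Algebra, and Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\fa}{{\mathfrak a}}
\newcommand{\fb}{{\mathfrak b}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\codim}{\operatorname{codim}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\begin{abstract}
Vinnikov showed that a real zero polynomial in two variables has a positive
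self-adjoint determinantal representation with a prescribed interlacing polynomial
as a principal minor. We give a short proof that uses only Lagrange interpolation,
B\'ezout's inequality and linear algebra, and that needs no hypothesis on
irreducibility or on singularities. A second short argument gives the real symmetric
representations of Helton and Vinnikov, without Jacobians or theta characteristics.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The constraint in a semidefinite programme is a linear matrix inequality (LMI)
$$
A_0+x_1A_1+\cdots+x_dA_d\geq 0
$$
with real symmetric, or complex self-adjoint, coefficients. To understand the scope
of semidefinite programming one therefore has to ask: {\em when can a convex subset
of $\RR^d$ be described by such an inequality?} Helton and Vinnikov \cite{HV07}
found a necessary condition, namely that the boundary be cut out by a {\em real zero}
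polynomial. They proved it sufficient for $d=2$ by writing the polynomial as a
determinant, which also settled a conjecture of Lax \cite{LPR05}. For general $d$,
recent preprints give a counterexample \cite{OAI26} and a positive answer in the
strictly hyperbolic case \cite{KN26}. Our subject is the case $d=2$.

The proof in \cite{HV07} uses theta functions. In \cite[Theorem 5.4]{Vin12},
Vinnikov constructed self-adjoint representations algebraically, starting from an
{\em interlacing} polynomial which then appears as a principal minor. Our main
purpose is to give a simpler proof of that theorem. The idea is that an interlacing
polynomial puts positive weights on the zeroes of the given polynomial along a
moving line. A dimension count produces polynomials that are orthonormal for these
weights on almost all the lines at once, and the representation is the matrix of
multiplication by a coordinate in this orthonormal basis.

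Section \ref{sec:statements} contains the statements and a comparison with earlier
proofs. Section \ref{sec:interlace} contains the complete proof of Vinnikov's
theorem. That theorem recovers the result of \cite{HV07} only with self-adjoint
matrices, so in Section \ref{sec:symmetric} we add an elementary proof of the real
symmetric statement. Sections \ref{sec:interlace} and \ref{sec:symmetric} are
independent of each other.

\section{Determinantal representations of $RZ$ polynomials: statements and earlier proofs}
\label{sec:statements}

\subsection{}

We use the terminology of \cite{Vin12}. Let $p\in\RR[x_1,\ldots,x_d]$ have degree
$m\geq1$, and let $x^0\in\RR^d$ with $p(x^0)\neq0$. One calls $p$ a
{\em $RZ_{x^0}$ polynomial} if $s\mapsto p(x^0+s\xi)$ has only real zeroes for every
$\xi\in\RR^d$. Put $P(X)=X_0^m\,p(X_1/X_0,\ldots,X_d/X_0)$ and $X^0=(1,x^0)$.
Since $P(tX^0+(0,\xi))=t^mp(x^0+\xi/t)$, the form $P$ is then {\em hyperbolic}: for
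every $X\in\RR^{d+1}$ the zeroes $s_1\leq\cdots\leq s_m$ of $P(X+sX^0)$ are real.

A real form $Q$ of degree $m-1$ {\em interlaces} $P$ if it is relatively prime to
$P$, $Q(X^0)\neq0$, and for every $X\in\RR^{d+1}$ the zeroes $s_k'$ of $Q(X+sX^0)$
are real and satisfy
\begin{equation} \label{eq:alternate}
s_1\leq s_1'\leq s_2\leq\cdots\leq s_{m-1}'\leq s_m.
\end{equation}
The resultant of these two polynomials in $s$ is a nonzero polynomial in $X$, so all
the inequalities are strict for general $X$.

\begin{thm} \label{thm:main}
Let $p\in\RR[x_1,x_2]$ be a $RZ_{x^0}$ polynomial of degree $m$ with $p(x^0)=1$.
Let $Q$ interlace $P$, and normalize it by $Q(X^0)=1$. Then there are self-adjoint
$m\times m$ matrices $A_0,A_1,A_2$ with
\begin{equation} \label{eq:rep}
A_0+x^0_1A_1+x^0_2A_2=I,\qquad \det(A_0+x_1A_1+x_2A_2)=p(x_1,x_2),
\end{equation}
such that deleting the first row and column of $A_0+x_1A_1+x_2A_2$ leaves a matrix
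with determinant $Q(1,x_1,x_2)$.
\end{thm}

This is \cite[Theorem 5.4]{Vin12} without two of its hypotheses: that $p$ is
irreducible, and that $Q$ vanishes on the adjoint divisor of the curve $P=0$. The
normalization of $Q$ is implicit there, and is forced by \eqref{eq:rep}.

If $P$ is irreducible, its derivative in the direction $X^0$ interlaces it, by
Rolle's theorem. Taking direct sums over irreducible factors, {\em we obtain from
Theorem \ref{thm:main} a self-adjoint representation \eqref{eq:rep} of every
$RZ_{x^0}$ polynomial in two variables with $p(x^0)=1$.} The theorem of Helton and
Vinnikov (\cite{HV07}, quoted as \cite[Theorem 3.1]{Vin12}) sharpens this consequence.

\begin{thm} \label{thm:hv}
For every $RZ_{x^0}$ polynomial $p\in\RR[x_1,x_2]$ of degree $m$ with $p(x^0)=1$,
there are real symmetric $m\times m$ matrices satisfying \eqref{eq:rep}.
\end{thm}

\subsection{}

The proof in \cite{Vin12} follows Dixon \cite{Dix02}. It builds the adjugate of the
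desired matrix from divisors on the desingularized curve. It then proves
nondegeneracy by integrating a differential, and definiteness by a separate
criterion. Plaumann and Vinzant \cite{PV13} made this construction elementary for
smooth curves. They use Max Noether's theorem, the divisibility of minors by powers
of $P$, and again separate arguments for nondegeneracy and definiteness; singular
curves are reached by a limit. Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and
Woerdeman \cite[Section 4]{GKVW16} derive self-adjoint representations from the
stable factorization theorem for positive semidefinite matrix polynomials.
Hanselka \cite{Han17}, developing an idea of Bender, represents multiplication by a
coordinate in a basis that is orthonormal for a scaled trace form. He finds the basis
using ideal theory in Dedekind domains and the Harder--Djokovi\'c theorem on
unimodular forms. Hanselka and Kummer \cite{HK} show, in the language of Ulrich
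sheaves, that a positive pairing and a lower bound on the number of sections suffice.

The closest of these to our proof are \cite{PV13,Han17,HK}. The form $h$ below is a
scaled trace form as in \cite{Han17}. The count $\binom{m+1}2-\binom m2=m$ is the one
in \cite[Construction 4.5]{PV13}, and the principle that positivity and such a count
are enough is that of \cite{HK}. The simplification comes from Lemma \ref{lem:half},
which replaces the splitting of a divisor by an eigenvector argument in a
finite-dimensional space. (It is modelled on the classical passage to a maximal
integral lattice, and on the maximal square-zero ideals of Eisenbud and Levine
\cite{EL77}.) The lemma is insensitive to singularities and tangencies, so we need
neither desingularization nor approximation. After it, one unitary matrix gives the
determinant, the definiteness and the minor together. None of the results listed in
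the previous paragraph is used. The only fact about plane curves that we need is
{\em B\'ezout's inequality} \cite[Sections 3.3 and 5.3]{Ful69}: if $f,g\in\CC[t,x]$
are relatively prime, then
\begin{equation} \label{eq:bezout}
\dim_\CC\CC[t,x]/(f,g)\leq\deg f\cdot\deg g.
\end{equation}

\subsection{}

The earlier proofs of Theorem \ref{thm:hv} known to us all rest on the theory of the
Jacobian. They use theta functions \cite{HV07}, or divisibility of divisor classes by
$2$ \cite{Han17,HK}, or a count of theta characteristics. The last is the route
sketched by Leykin and Plaumann \cite[Section 1]{LP17}. They deduce from the count
that the determinant map is unramified over smooth curves. They then argue by
continuity, using Nuij's connectedness theorem \cite{Nui68} and the fact that nonreal
singularities occur in codimension two. We keep their outline, whose prototype is
Hilbert's proof for ternary quartics \cite{Hil88}, and replace its one deep
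ingredient by a computation with commutators (Lemma \ref{lem:open}).

\section{Interlacing polynomials, orthonormal bases, and self-adjoint representations}
\label{sec:interlace}

\subsection{}

Let $P$ and $Q$ be as in Theorem \ref{thm:main}. Complete $X^0$ to a basis
$X^0,X^1,X^2$ of $\RR^3$ such that \eqref{eq:alternate} is strict for $X=X^1$. Write
$P$ and $Q$ in the coordinates $(t,x,y)$ given by $X=tX^0+xX^1+yX^2$, and put
$$
f(t,x)=P(t,x,1),\qquad g(t,x)=Q(t,x,1),\qquad \fa=(f,g)\subseteq\CC[t,x].
$$
The polynomials $f$ and $g$ are relatively prime and monic in $t$, so their resultant
$R(x)$ with respect to $t$ is a nonzero element of $\fa$.

For real $x$ with $R(x)\neq0$, the zeroes $t_1(x)<\cdots<t_m(x)$ of $f(\cdot,x)$ are
strictly separated by those of $g(\cdot,x)$. Hence $g$ and $f_t=\partial f/\partial t$
both have the sign $(-1)^{m-k}$ at $(t_k,x)$. For these $x$, and for
$u,v\in\CC[t,x]$, define
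$$
w_k(x)=\frac1{g(t_k,x)f_t(t_k,x)}>0,\qquad
h(u,v)(x)=\sum_{k=1}^m w_k(x)\,u(t_k,x)\,\overline{v(t_k,x)}.
$$
Thus $h$ is a positive semidefinite hermitian form whose values are functions of $x$,
and
\begin{equation} \label{eq:selfadj}
h(tu,v)=h(u,tv),\qquad h(xu,v)=h(u,xv)=x\,h(u,v).
\end{equation}

\begin{lem} \label{lem:form}
Let $u,v\in\CC[t,x]$.
\begin{itemize}
\item[a.] $h(u,v)$ is a rational function of $x$. It is a polynomial if $u$ or $v$
lies in $\fa$, and $h(g,g)=1$.
\item[b.] $h(u,v)=O(x^{\deg u+\deg v-2m+2})$ as $x\to+\infty$, where $\deg$ is the
total degree.
\end{itemize}
\end{lem}

\begin{proof}
a. If $r\in\CC[t,x]$ has degree less than $m$ in $t$, Lagrange interpolation gives
\begin{equation} \label{eq:lagrange}
\frac{r(t,x)}{f(t,x)}=\sum_{k=1}^m\frac{r(t_k,x)}{f_t(t_k,x)}\,\frac1{t-t_k}.
\end{equation}
Multiplying by $t$ and letting $t\to\infty$, we see that $\sum_k(r/f_t)(t_k,x)$ is
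the coefficient of $t^{m-1}$ in $r$, which is a polynomial in $x$. For $r=g$ this says
that $h(g,g)=1$. If $u=af+bg$, then $h(u,v)$ is a sum of this kind: take for $r$ the
remainder of $b\bar v$ on division by $f$, where the bar conjugates coefficients. The
case $v\in\fa$ follows by symmetry. Finally, for any $u$ and $v$ the function
$R\,h(u,v)=h(Ru,v)$ is a polynomial, since $R\in\fa$.

b. The numbers $t_k/x$ are the zeroes of $P(\cdot,1,1/x)$, so they tend to the zeroes
of $P(\cdot,1,0)$. At these points $QP_t\neq0$, by the choice of $X^1$. Therefore
$t_k=O(x)$ and $w_k=x^{2-2m}/(QP_t)(t_k/x,1,1/x)=O(x^{2-2m})$.
\end{proof}

\subsection{}

By \eqref{eq:bezout}, the ideal $\fa$ has codimension at most $m(m-1)$ as a subspace
of $\CC[t,x]$. The next lemma says that half as many linear conditions are enough to
remove the poles of $h$.

\begin{lem} \label{lem:half}
There is an ideal $\fb\supseteq\fa$ of codimension at most $m(m-1)/2$ such that
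$h(u,v)\in\CC[x]$ for all $u,v\in\fb$.
\end{lem}

\begin{proof}
Among the ideals containing $\fa$ on which $h$ takes polynomial values ($\fa$ itself
is one), let $\fb$ have the least codimension. By \eqref{eq:selfadj},
$$
\fb'=\{u\in\CC[t,x]\colon h(u,v)\in\CC[x]\text{ for all }v\in\fb\}
$$
is an ideal containing $\fb$. We claim that $\fb'=\fb$.

If not, the commuting operators of multiplication by $t$ and by $x$ have a common
eigenvector $u+\fb$ in the finite-dimensional space $\fb'/\fb$. Then $\fb+\CC u$ is
an ideal, and $(x-z)u\in\fb$ for some $z\in\CC$. As $u\in\fb'$, the function
$(x-z)h(u,u)=h((x-z)u,u)$ is a polynomial. So $h(u,u)$ has at most one pole in $\CC$,
counted with multiplicity. But $h(u,u)$ is nonnegative on the real line, so its real
poles have even order and its other poles come in conjugate pairs. It is therefore a
polynomial, and $h$ takes polynomial values on $\fb+\CC u$. This contradicts the
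choice of $\fb$ and proves the claim.

For a rational function $\rho$, let $\lambda(\rho)$ be the coefficient of $x^{-1}$ in
its expansion at infinity. Then $\rho$ is a polynomial if and only if
$\lambda(x^j\rho)=0$ for all $j\geq0$. Since $x^jh(u,v)=h(u,x^jv)$ and $\fb$ is an
ideal, $\fb'$ is cut out by the equations $\lambda(h(u,v))=0$, $v\in\fb$, which are
linear in $u$. They are trivial for $v\in\fa$, so it suffices to let $v$ run through
a basis of $\fb$ modulo $\fa$. Hence
$$
\codim\fb=\codim\fb'\leq\dim\fb/\fa=\codim\fa-\codim\fb,
$$
and $2\codim\fb\leq\codim\fa\leq m(m-1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $W=\{u\in\fb\colon\deg u\leq m-1\}$. Then $g\in W$ and
$$
\dim W\geq\frac{m(m+1)}2-\frac{m(m-1)}2=m.
$$
For $u,v\in W$, Lemma \ref{lem:form}b shows that the polynomial $h(u,v)$ is constant
and that the polynomial $h(tu,v)$ has degree at most $1$. If $u\in W$ and $h(u,u)=0$,
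then $u(\cdot,x)$ has $m$ distinct zeroes for almost all real $x$, so $u=0$. Thus $h$
is an inner product on $W$, and we can choose orthonormal elements
$u_1=g,u_2,\ldots,u_m$.

For real $x$ with $R(x)\neq0$, consider the square matrix
$$
Z=\left[\sqrt{w_k(x)}\;u_j(t_k,x)\right]_{k,j=1,\ldots,m}.
$$
By the definition of $h$,
$$
Z^*Z=\left[h(u_j,u_i)\right]_{i,j}=I,\qquad
Z^*\diag(t_1,\ldots,t_m)\,Z=\left[h(tu_j,u_i)\right]_{i,j}=xA+B,
$$
where $A$ and $B$ are constant matrices. So $Z$ is unitary, and $xA+B$ is self-adjoint
with eigenvalues $t_1,\ldots,t_m$. This holds for all but finitely many real $x$.
Hence $A$ and $B$ are self-adjoint and $\det(tI-xA-B)=f$. Moreover, by
\eqref{eq:lagrange},
$$
\left[(tI-xA-B)^{-1}\right]_{11}=\sum_{k=1}^m\frac{w_k\,g(t_k,x)^2}{t-t_k}
=\sum_{k=1}^m\frac{g(t_k,x)}{f_t(t_k,x)}\,\frac1{t-t_k}=\frac gf,
$$
so by Cramer's rule the $(1,1)$ cofactor of $tI-xA-B$ is $g$. By homogeneity,
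$tI-xA-yB$ has determinant $P$ and $(1,1)$ cofactor $Q$, and its value at $X^0$ is
$I$. Write it as $X_0A_0+X_1A_1+X_2A_2$ and set $X_0=1$.
\end{proof}

Like the proof in \cite{Vin12}, this is a finite algebraic construction: one passes
from $\fa$ to $\fb$ by adjoining eigenvectors, and then orthonormalizes. For example,
take the conic $f=t^2-x^2-1$ and its tangent $g=t-1$. Here $\fa=(t-1,x^2)$,
$h(1,1)=x^{-2}$ and $\fb=(t-1,x)$. The orthonormal pair $t-1$, $x$ gives
$xA+B=\left[\begin{smallmatrix}-1&x\\x&1\end{smallmatrix}\right]$.

\subsection{}

We did not need the definiteness criterion \cite[Theorem 5.3]{Vin12}, which holds for
any $d$. For completeness we note that it too can be read off from a partial fraction
expansion, once the pencil is diagonalized along a line as in \cite{Vin12}.

\begin{prop}
Let $P$ be irreducible and hyperbolic, and let $P=\det U$ with
$U=X_0A_0+\cdots+X_dA_d$ self-adjoint. Fix $j$, and let $V_{jj}$ be the $(j,j)$
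cofactor of $U$. Then $U(X^0)$ is definite if and only if $V_{jj}$ interlaces $P$.
\end{prop}

\begin{proof}
For general real $X$ the zeroes $s_k$ of $P(X+sX^0)$ are distinct. Nonzero vectors
$v_k\in\ker U(X+s_kX^0)$ are eigenvectors of $U(X^0)^{-1}U(X)$ with distinct real
eigenvalues, so they form a basis that is orthogonal for the hermitian form $U(X^0)$.
In this basis the form $U(X+sX^0)$ is $\diag(c_k(s-s_k))$, where
$c_k=v_k^*U(X^0)v_k\neq0$. Inverting, we get
$$
\frac{V_{jj}}{P}(X+sX^0)=\sum_{k=1}^m\frac{|(v_k)_j|^2}{c_k\,(s-s_k)}.
$$
The zeroes of $V_{jj}(X+sX^0)$ strictly separate the $s_k$ exactly when all these
residues are nonzero and of one sign. So interlacing forces the $c_k$ to have one
sign, which means that $U(X^0)$ is definite. Conversely, let $U(X^0)$ be definite.
Then $V_{jj}(X^0)\neq0$, so $V_{jj}$ is relatively prime to the irreducible form $P$.
For general $X$ the residues are therefore nonzero, and they have one sign. This gives
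\eqref{eq:alternate} for general $X$, and by continuity for all $X$.
\end{proof}

\section{Real symmetric representations and deformations of hyperbolic forms}
\label{sec:symmetric}

\subsection{}

Take real coordinates $(t,x,y)$ in which $X^0=(1,0,0)$. Let $\cF$ be the affine space
of real forms of degree $m$ that are monic in $t$; its dimension is $m(m+3)/2$. Let
$\cD\subseteq\cF$ be the image of the map
$$
\Phi(A,B)=\det(tI-xA-yB)
$$
on pairs of real symmetric $m\times m$ matrices. Theorem \ref{thm:hv} asserts that
$\cD$ contains every hyperbolic form in $\cF$.

The set $\cD$ is closed (compare \cite[Lemma 3.4]{PV13}). Indeed, $\tr A^2+\tr B^2$
is a polynomial in the coefficients of $\Phi(A,B)$, so $\Phi$ is proper.

Let $\cH\subseteq\cF$ consist of the {\em strictly hyperbolic} forms, those with $m$
distinct real zeroes in $t$ for every real $(x,y)\neq0$. The following lemma and its
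proof are due to Nuij \cite{Nui68}.

\begin{lem} \label{lem:nuij}
The set $\cH$ is open and connected, and its closure contains every hyperbolic form
in $\cF$.
\end{lem}

\begin{proof}
Simple real zeroes persist under small real perturbations, and the circle
$x^2+y^2=1$ is compact, so $\cH$ is open.

Let $\varphi\in\RR[t]$ have only real zeroes $a_1<\cdots<a_n$, with multiplicities
$\mu_i$, and let $c\neq0$ be real. The function
$\varphi'/\varphi=\sum\mu_i/(t-a_i)$ takes the value $-1/c$ in each interval
$(a_i,a_{i+1})$ and also outside $[a_1,a_n]$. Counting degrees, we find that the zeroes
of $\varphi+c\varphi'$ are these $n$ points, each simple, and the $a_i$ with
multiplicities $\mu_i-1$. Hence, if $P\in\cF$ is hyperbolic, the form
$$
(1+sx\partial_t)^m(1+sy\partial_t)^m\,\big[P(t,(1-s)x,(1-s)y)\big]
$$
lies in $\cH$ for $0<s\leq1$. It equals $P$ for $s=0$, and is independent of $P$ for
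$s=1$.
\end{proof}

Recall that a complex $m\times m$ matrix $M$ is {\em nonderogatory} if its eigenspaces
are one-dimensional. In that case $I,M,\ldots,M^{m-1}$ form a basis of the space of
matrices commuting with $M$.

\begin{lem} \label{lem:open}
If $xA+yB$ is nonderogatory for all $(x,y)\in\CC^2\setminus\{0\}$, then $\Phi(A,B)$
is an interior point of $\cD$.
\end{lem}

\begin{proof}
Fix $(x,y)\neq0$ and put $M=xA+yB$. The map $K\mapsto[K,M]=KM-MK$ sends complex
skew-symmetric matrices into the space
$$
T_M=\{N\in\CC^{m\times m}\colon N^\top=N,\ \tr(M^kN)=0\text{ for }k=0,\ldots,m-1\}.
$$
It is injective, because a matrix commuting with $M$ is a polynomial in $M$ and hence
symmetric. The trace pairing on symmetric matrices is nondegenerate, so
$\dim T_M=m(m+1)/2-m=m(m-1)/2$. Thus the map is bijective.

Let $(A',B')$ lie in the kernel of the differential of $\Phi$ at $(A,B)$, and put
$M'=xA'+yB'$. The characteristic polynomial of $M+\epsilon M'$ has zero derivative at
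$\epsilon=0$. By Newton's identities so has $\tr(M+\epsilon M')^{k+1}$ for each $k$,
which says that $M'\in T_M$. Hence $M'=[K,M]$ for a unique skew-symmetric $K=K(x,y)$.
By Cramer's rule $K$ is holomorphic on $\CC^2\setminus\{0\}$, and by uniqueness it is
unchanged when $(x,y)$ is rescaled. So $K$ is holomorphic on $\PP^1(\CC)$, and
therefore constant. It is real, since the linear system for $K(1,0)$ is real.

We have shown that $(A',B')=([K,A],[K,B])$ for a real skew-symmetric $K$. The kernel
of the differential thus has dimension at most $m(m-1)/2$, and its rank is at least
$m(m+1)-m(m-1)/2=\dim\cF$. The implicit function theorem completes the proof.
\end{proof}

\subsection{}

It remains to travel through $\cH$ along a path on which Lemma \ref{lem:open} always
applies.

\begin{proof}[Proof of Theorem \ref{thm:hv}]
The case $m=1$ is trivial. For $m=2$, completing the square gives
$P=(t-\ell)^2-\ell_1^2-\ell_2^2$ with real linear forms $\ell,\ell_1,\ell_2$ in $x,y$,
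and we take
$xA+yB=\left[\begin{smallmatrix}\ell+\ell_1&\ell_2\\ \ell_2&\ell-\ell_1\end{smallmatrix}\right]$.
Let $m\geq3$. Since $\cD$ is closed, by Lemma \ref{lem:nuij} it suffices to show that
every $P_1\in\cH$ lies in $\cD$.

Let $A$ be diagonal with distinct diagonal entries, and let $B$ have ones next to the
diagonal and zeroes elsewhere. Then $tI-xA-yB$ has rank at least $m-1$ for all complex
$t$ and $(x,y)\neq0$. This is clear for $y=0$, and for $y\neq0$ a corner minor equals
$(-y)^{m-1}$. So $P_0=\Phi(A,B)$ is interior to $\cD$. It also lies in $\cH$, since a
nonderogatory real symmetric matrix has distinct eigenvalues. Join $P_0$ to $P_1$ by a
polygonal path $P_s$, $0\leq s\leq1$, in $\cH$.

We translate this path by the form
$$
E=y^m\,a(x/y)+t\,y^{m-1}\,b(x/y),\qquad a,b\in\RR[x],\quad \deg a\leq3,\quad \deg b\leq1,
$$
which depends on six real parameters. Call $E$ {\em bad} if some $P_s+E$ vanishes,
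together with its gradient, at a point $(t,x,1)$ with $t\in\CC$ and
$x\in\CC\setminus\RR$. At such a point
$$
b(x)=-\partial_tP_s,\qquad a(x)=-P_s-t\,b(x),\qquad a'(x)=-\partial_xP_s-t\,b'(x).
$$
For nonreal $x$, the real linear maps $b\mapsto b(x)\in\CC$ and
$a\mapsto(a(x),a'(x))\in\CC^2$ are injective, hence bijective. On each segment of the
path, the three equations therefore express $(a,b)$ as a smooth function of $(s,t,x)$,
that is, of five real parameters. So the bad $E$ form a set of measure zero in $\RR^6$.

Choose $E$ that is not bad, and so small that $P_0+E\in\cD$ and $P_s+E\in\cH$ for all
$s$. The set $S=\{s\in[0,1]\colon P_s+E\in\cD\}$ is closed and contains $0$. To see
that it is open, let $P_s+E=\Phi(A,B)$, and suppose that $tI-xA-yB$ has rank at most
$m-2$ at a complex point with $(x,y)\neq0$. Then $t$ is a multiple zero of
$(P_s+E)(\cdot,x,y)$. By strict hyperbolicity $(x,y)$ is not a multiple of a real
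vector, so after rescaling $y=1$ and $x\notin\RR$. All the minors of order $m-1$ vanish
at this point, and hence so do the determinant and its gradient. This is impossible,
because $E$ is not bad. Thus Lemma \ref{lem:open} applies to $(A,B)$, and $S$ is open
in $[0,1]$.

It follows that $P_1+E\in\cD$. Since $E$ can be taken arbitrarily small and $\cD$ is
closed, $P_1\in\cD$.
\end{proof}

\end{document}
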